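# A Nearly Tight Time Lower Bound for Oblivious List Sorting under Alias Refinement Types with Pattern Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Alias Refinement Types (ART) can limit the speed of the programs they verify. We study data-oblivious sorters that keep their keys in singly linked lists and touch them only by compare-exchange. A typing may use any predicate templates, abstract refinements of any arity over keys, and any *pattern measures*. On a 0-1 list, such a measure sees the keys only through the length, the end letters and the subsequences of bounded length. Length, key set, minimum and maximum qualify; sums and multisets do not. We prove that every sorter typable in this way takes $\Omega(n\log^2 n/(\log\log n)^2)$ time. The bound is tight up to the $(\log\log n)^2$ factor: we give such a typing for Batcher's bitonic sort on lists whose length is a power of two.

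## 1 Introduction

The Alias Refinement Types of Bakst and Jhala [3] verify linked structures by summarizing them. Once a list is folded, the logic knows it only through a few measures and an abstract refinement. These summaries make inference possible, and they suffice for insertion sort, merge sort and quicksort. It is natural to ask how much further better templates, wider refinements and more measures could go.

An untypable program does not answer this question, because another implementation might be typable. A sorter that branches on its keys can even check its own output. We therefore consider *data-oblivious* sorters, whose control flow is independent of the keys, as required in constant-time cryptography [5]. Batcher's sorter [4] takes $O(n\log^2 n)$ steps, while expander-based sorters [2,12] take $O(n\log n)$.

A type that forgets something about a list proves the program correct even if an adversary changes what was forgotten. We show that tolerating this adversary takes time. Our results concern programs that store keys in singly linked lists and access them only by compare-exchange. They are:

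- an $\Omega(n\log^2 n/(\log\log n)^2)$ bound on the running time of every such sorter that ART can type with pattern measures, whatever its templates and the arity of its abstract refinements over keys (Theorem 1);
- a typing of bitonic sort, for power-of-two lengths, with six pattern measures, which shows that the bound is nearly tight (Theorem 2).

The lower bound covers the vocabulary Len, Keys and Sort of the sorting benchmarks in [3].

## 2 Overview

**Oblivious Programs.** The primitive `cswap(p,q)` leaves the smaller key of two cells in `p` and the larger in `q`. The following function applies it along two lists.

```
function clean(x, y){
  if (x == null && y == null) return;
  if (x == null || y == null) return clean(x, y); // diverge
  //: unfold(&x); unfold(&y);
  cswap(x, y);
  clean(x.next, y.next);
  //: fold(&x); fold(&y);
}
```

**What a Type Forgets.** Run `clean` on two sorted 0-1 lists. Afterwards `x` has at least as many zeros as `y`. If both lists contain many zeros and many ones, then length, key set and sortedness cannot record this. Nor can they distinguish a list with 1% scattered ones from a list with 99%. Expander-based sorters depend on such distinctions. Bitonic sort needs only that one list is constant and the other has at most three runs.

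**Faults.** We turn forgetting into *faults*. An adversary may move the boundaries between long runs of a folded list. If the list has many runs, the adversary may replace nearly all of it. A well-typed sorter must still return a sorted list.

**Credit.** We give each stretch of a list a *credit*: roughly, the sum over its cells of the logarithm of the range in which the adversary can move the key. The input has credit $\Omega(n\log n)$ and the output has $O(n)$. A long pass such as `clean` destroys almost none. The adversary keeps ordered lists out of alignment, and restores the disorder of the others.

**Scales.** Credit is defined relative to a window of scales, and is lost mainly when cells travel distances within that window. Each such journey costs $O(\log\log n)$. There are $\Omega(\log n/\log\log n)$ disjoint windows, so a run of $T$ steps has a window with only $O(T\log\log n/\log n)$ journeys. Comparing the loss with $n\log n$ gives the bound.

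## 3 Lower Bound

### 3.1 Programs and Types

**Programs.** Imp, the language of [3], has recursion and no loops. Fix an ordered key type $A$ containing values $0<1$. A *key cell* is a list cell whose `data` field has type $A$. A *comparator program* is an Imp program with two restrictions.

1. It allocates no key cells, and accesses their data only by `cswap` on two distinct unfolded cells.
2. The only recursive type that owns key cells is `list[A]`.

Integers, non-recursive records, key-free structures and key-free auxiliary inputs are unrestricted. The sequence of executed statements does not depend on the keys. A *step* is an executed statement or heap annotation.

**Types.** Fix $r\ge2$. An abstract refinement [20] is a relation $p$ on at most $r$ keys. The type $\mathsf{list}[A]\langle p\rangle$ requires $p$ of every subsequence of the appropriate length. It may be instantiated with any refinement formula, polymorphically or not.

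Two binary words are *similar* if they have the same length, the same first and last letters, and the same subsequences of length at most $r$. A *pattern measure* is a measure whose value on a 0-1 list is unchanged when the keys are overwritten by a similar word.

A *typed sorter* is a comparator program that ART types using only pattern measures. Its main function accepts any $x:\mathsf{list}[A]$ and returns a $\mathsf{list}[A]\langle\le\rangle$ of length $\mathsf{len}(x)$.

**Theorem 1. [Lower Bound]** *For every typed sorter, every terminating run on $n$ keys takes $\Omega(n\log^2 n/(\log\log n)^2)$ steps.*

Implied constants depend on the program and its typing, and $n$ is large. The refinements enter the proof only through the next lemma. All lemmas are proved in the appendices.

**Lemma 1. [Faults]** *Run a typed sorter on 0-1 keys. At any moments, overwrite contiguous parts of folded lists by similar words. The output is still sorted.*

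### 3.2 The Adversary

Fix a terminating run of $T$ steps and put
$$L=\lceil\log_2 n\rceil,\quad \varepsilon=L^{-4},\quad N=\varepsilon^{-14},\quad K=N^5,\quad Q=\lfloor n^{0.1}\rfloor,\quad R=\lceil n^{0.4}\rceil .$$
We may assume $T\le nL^2$. A sorter touches every cell, so $T\ge n$.

**Wires.** The *operations* on a key cell are fold, unfold and `cswap`. A *wire* is the stay of one cell between consecutive operations on it. We also count its stays from the start of the run and until the end. There are $O(T)$ wires.

**Lemma 2. [Decomposition]** *There are powers $s$ and $S=Ks$ of $K$ in $[n^{0.7},n^{0.9}]$ with the following property. The steps can be partitioned into $O(T/S)$* regions *of at most $S$ steps, and each region into $O(K)$* units *of at most $s$ steps. There are $O(T/S)$ disjoint sets of wires, called* bundles, *such that:*

- *(a) A bundle has at least $2\varepsilon S$ wires. They lead from one region (or the start) to another region (or the end), and at some moment form a contiguous part of a folded list.*
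- *(b) Each unit meets $O(1)$ bundles. The wires of a bundle that enter a given unit are contiguous, as are those that leave a given unit.*
- *(c) All but $O(\varepsilon T)$ of the wires not internal to a region belong to bundles.*
- *(d) The number $M$ of wires joining different units of the same region is $O(T\log L/L)$.*

At most $S$ bundle wires, and hence at most $1/\varepsilon$ bundles, enter any region. The same bounds hold for leaving it. Put $m=S/N$.

**Ideal Runs.** The adversary works over the letters $0,\dots,Q$. Let $x^\theta$ be the binary word marking the letters of $x$ that exceed $\theta$. A word $x$ *covers* a word $y$ of equal length if, for every $\theta\in\{0,\dots,Q-1\}$, the word $x^\theta$ has one of two subsequences:

- the word obtained from $y^\theta$ by giving every run length $R$;
- a word made of $2r$ alternating runs of length $R$.

An *ideal run* executes the program on these letters. Each bundle that enters a region is overwritten once, at a moment given by (a), with a word that its content covers.

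**Lemma 3. [Simulation]** *The output of an ideal run has no subsequence $a^Rb^R$ with $a>b$.*

**Credit.** If $v_1^R\cdots v_k^R$ is a subsequence of $x$, joining $v_1,\dots,v_k$ by shortest sequences of unit steps gives a *walk* of $x$. Every bundle is long enough to have one.

A *crossing* of an integer interval $[a,b]$, with $a<b$, is a subwalk from one endpoint to the other that stays inside the interval. Crossings are *disjoint* if they share no step. An interval is *free* if it has $2r$ disjoint crossings or is a single point of the walk. Write $|[a,b]|=b-a$.

A *plan* for $x$ consists of a walk, a free interval $J$, and $t\le|x|/m$ disjoint crossings of dyadic intervals $I_1,\dots,I_t$. Dyadic means of the form $[i2^j,(i+1)2^j]$ with $j\ge0$. These crossings are the plan's *tokens*. With $\varphi(w)=\ln(1+w)$, the plan's *credit* is
$$m\sum_{i=1}^t\varphi(|I_i|)+(|x|-mt)\,\varphi(|J|).$$
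For a bundle $B$, let $\mathrm{cr}(B)$ be the largest credit of a plan for its content before overwriting.

**Lemma 4. [Conservation]** *Every input has an ideal run in which*
$$\sum_{B\text{ reaching the end}}\mathrm{cr}(B)\ \ge\sum_{B\text{ leaving the start}}\mathrm{cr}(B)-O(M\log L+\varepsilon TL).$$

### 3.3 Proof of the Theorem

Let every bundle leaving the start begin with $(0^RQ^R)^{r+1}$. Then $[0,Q]$ is free, so by (c) these bundles have total credit at least $(n-O(\varepsilon T))\varphi(Q)=\Omega(nL)$.

By Lemma 3, the walks of the bundles reaching the end are nondecreasing, even when concatenated in list order. Their free intervals are therefore points, and their tokens have total length at most $Q$. Their total credit is at most $mQ\le n$.

Since $\varepsilon TL\le n$, Lemma 4 gives $M\log L=\Omega(nL)$. By (d), $T=\Omega(nL^2/\log^2L)$. ∎

## 4 Upper Bound

**Theorem 2. [Bitonic Sort]** *There is a typed sorter, with $r=4$, six measures and only binary abstract refinements, that takes $O(n\log^2n)$ steps whenever $n$ is a power of two.*

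**Shapes.** The *shape* of a binary word is obtained by collapsing each run to one letter, or is $\top$ if there are more than three runs. Shapes form a finite monoid under concatenation. Let $\mathsf{rev}$ reverse a shape. Let $\mathsf{srt}$ fix $0$, $1$ and the empty shape, and send all others to $01$.

We use Batcher's lemma [4] in its 0-1 form. If $|\alpha|=|\beta|$ and $\alpha\beta$ has at most three runs, then so do $\alpha\wedge\beta$ and $\alpha\vee\beta$. Moreover, the first is all zeros or the second is all ones. Let $H$ be the finite set of shape tuples of $(\alpha,\beta,\alpha\wedge\beta,\alpha\vee\beta)$ for such pairs.

**Measures.** We use $\mathsf{len}$, the key-valued measures $\mathsf{hd},\mathsf{last},\min,\max$, and a Boolean measure $\mathsf{bit}$.

Threshold a list $x$ at $\theta$. If the resulting shape is not $\top$, it is determined by whether $x$ is null and by which key-valued measures exceed $\theta$. Write $\mathsf{sh}_\theta x$ for this finite case distinction.

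Let $\mathsf{ok}(x)$ say that $x$ is null, or that $\mathsf{bit}(x)$ holds and both $\mathsf{hd}\,x$ and $\mathsf{last}\,x$ lie between $\min x$ and $\max x$. Define
$$\mathsf{bit}(d::x)=\mathsf{ok}(x)\wedge\forall\theta.\ [d>\theta]\cdot\mathsf{sh}_\theta x\ne\top .$$
Here and below, $\theta$ occurs only in finitely many atoms $c>\theta$. Thus $\forall\theta$ abbreviates the conjunction of the instances $\theta=c$ and $\theta=-\infty$, and all formulas are quantifier-free.

On 0-1 lists, $\mathsf{bit}$ says that neither $0101$ nor $1010$ is a subsequence. All six measures are therefore pattern measures. Under $\mathsf{ok}(d::x)$, their equations give
$$\mathsf{sh}_\theta(d::x)=[d>\theta]\cdot\mathsf{sh}_\theta x.\tag{1}$$

**Types.** In the table, all argument and result lists are $\mathsf{ok}$, and each formula holds for all $\theta$. We omit the evident equations on lengths.

| Function | Requires | Ensures |
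|---|---|---|
| `split`$(z,k)\to x,y$ | | $\mathsf{sh}\,z=\mathsf{sh}\,x\cdot\mathsf{sh}\,y$ |
| `append`$(x,y)\to z$ | $\mathsf{sh}\,x\cdot\mathsf{sh}\,y\ne\top$ | $\mathsf{sh}\,z=\mathsf{sh}\,x\cdot\mathsf{sh}\,y$ |
| `revApp`$(x,y)\to z$ | $\mathsf{rev}(\mathsf{sh}\,x)\cdot\mathsf{sh}\,y\ne\top$ | $\mathsf{sh}\,z=\mathsf{rev}(\mathsf{sh}\,x)\cdot\mathsf{sh}\,y$ |
| `clean`$(x,y)\to u,v$ | $\mathsf{sh}\,x\cdot\mathsf{sh}\,y\ne\top$ | $(\mathsf{sh}\,x,\mathsf{sh}\,y,\mathsf{sh}\,u,\mathsf{sh}\,v)\in H$ |
| `merge`$(z)\to z'$ | | $\mathsf{sh}\,z'=\mathsf{srt}(\mathsf{sh}\,z)$ |

*Proof of Theorem 2.* The first three functions are the usual in-place recursions. Their types follow from (1) and associativity.

In `clean`, the tails meet the precondition because deleting letters adds no runs. The recursive call yields a tuple in $H$, realized by some $\alpha,\beta$. Prefixing the two head bits realizes the new tuple. By Batcher's lemma this tuple contains no $\top$, so both folded lists are $\mathsf{ok}$.

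On a list of two or more cells, `merge` splits it in half, calls `clean`, merges each half and appends the results. The lists $u,v$ contain the same bits as $x,y$, and $u$ is all zeros or $v$ is all ones. Hence $\mathsf{srt}(\mathsf{sh}\,u)\cdot\mathsf{srt}(\mathsf{sh}\,v)=\mathsf{srt}(\mathsf{sh}\,z)$.

The function `sort` accepts any list and returns an $\mathsf{ok}$ list whose shapes are fixed by $\mathsf{srt}$. Lists of at most one cell are immediate. Otherwise it splits the list, using a copy of `split` typed only with lengths. It sorts the halves to $x,y$ and returns `merge(revApp(x,y))`. The precondition holds because $10\cdot01=101$.

A final traversal refolds the result at type $\mathsf{list}[\{\nu\ge\mathsf{hd}\,z\}]\langle\le\rangle$. For $z=d::x$ with $x$ non-null, (1) shows that the shapes of $x$ are sorted and $d\le\mathsf{hd}\,x$. This justifies the recursive call and the fold.

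The running time is that of bitonic sort. ∎

**Untyped Programs.** Sequential access alone does not explain the lower bound, as two published results show. Zig-zag sort [12, Theorem 6] takes $O(n\log n)$ time given a linear-time $1/15$-halver, and otherwise only splits, swaps and scans adjacent subarrays. Bourgain and Yehudayoff [6] give $O(1)$ increasing partial maps of $[h]$ that expand every set of size at most $h/2$ by a fixed factor greater than one.

Add the identity and inverses, and take compositions of bounded length. Every set $X$ then has at least $\min(15|X|,14h/15)$ neighbours, so comparing along these maps is a $1/15$-halver by the usual argument [2]. Each map costs one simultaneous scan of two lists, guided by bit strings for its domain and range. Thus, for power-of-two $n$, an unrefined comparator program sorts in $O(n\log n)$ steps given a key-independent table of $O(n)$ bits. Theorem 1 allows the same table.

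**Limitations.** Theorem 1 counts all steps, not only compare-exchanges, and is purely asymptotic. It does not cover programs that copy keys or store them in trees. Nor does it cover counting measures, or abstract refinements that see positions. We leave these cases and the $(\log\log n)^2$ gap open.

## 5 Related Work

**Limits of Invariant Languages.** Kostyukov et al. [14] use pumping lemmas to show that particular programs have no invariants in certain languages over algebraic data types. Katsura et al. [13] enlarge such languages by synthesizing catamorphisms. Elad et al. [10] analyze the incompleteness of fold/unfold reasoning. These works concern a given program or entailment, whereas Theorem 1 ranges over all comparator programs for a specification. In that respect it resembles Pippenger's bound [15], which restricts the programming language rather than the proofs.

**Restricted Sorting Networks.** Bounds close to $n\log^2n$ are known for Shellsort [9,16], and a corresponding depth bound is known for shuffle-based networks [17]. Those classes prescribe a pattern of comparisons. We know of no published bound of this kind for a class defined by typability.

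**Verified Sorting Networks.** Bove and Coquand [7] verify bitonic sort in type theory using the 0-1 principle and a finite classification of binary sequences. Section 4 borrows that idea and encodes it in quantifier-free measures over arbitrary keys. The djbsort tools [5] verify constant-time sorters one input length at a time.

**Techniques.** Similarity is a refinement of Simon's congruence [18]. Our tree partition follows Frederickson [11], and choosing the least used scale is in the spirit of Valiant [19]. Bounding progress per block recalls I/O lower bounds [1]. Sums of logarithms of interval lengths appear in the entropy of partial orders [8].

## A Faults and Decomposition

**Proof of Lemma 1.** The soundness proof of [3] reads a binding $\ell\mapsto x:\mathsf{list}[T]\langle p\rangle$ as two assertions. The keys of the list at $\ell$ satisfy $T$ and $p$, and $x$ is its snapshot. Weaken the second assertion: every measure has the same value on $x$ as on the current list. We repeat the induction on typing derivations, in which only two cases use the snapshot.

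*Case unfold.* Interpret the fresh binders as the current head and tail. The measure equations hold for the current list, and hence for $x$.

*Case fold.* Interpret the fresh binder as the current list. A measure reads the tail only through measures, on which the tail agrees with its binder. The measure equations again hold.

It remains to check faults. Similarity is preserved by adding a common prefix and suffix, so a fault replaces a whole list by a similar one. This preserves $T$, $p$ and all measures, and changes no variable or binder. It therefore preserves the assertions of every activation, including suspended ones. The postcondition holds at the end. ∎

**Proof of Lemma 2.** A folded list is a stack: fold pushes a cell and unfold pops one. Each activation executes $O(1)$ steps. By alias typing, a call or return transfers $O(1)$ lists and unfolded cells, and ownership moves in no other way.

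*Partitions.* For each power $\sigma$ of $K$ in $[n^{0.7},n^{0.9}]$, from largest to smallest, we refine a partition of the call tree. The tree has bounded degree, so a part with $\sigma'$ steps splits into $O(1+\sigma'/\sigma)$ connected parts of at most $\sigma$ steps.

A *hole* of a part is an edge to a child outside it. Make a singleton of every node where the paths to two holes diverge. This multiplies the number of parts by a constant, and leaves every non-singleton with at most one hole. Since $K$ is large, level $\sigma$ has $O(T/\sigma)$ parts.

An *epoch* is a maximal time interval spent in one part. Every part has $O(1)$ epochs, and non-singletons have at most two. Each part shares $O(1)$ lists and unfolded cells with the rest of the run.

*Units.* The ends of a wire first fall into different parts at no more than one level, and likewise into different epochs. There are $\Omega(L/\log L)$ levels. Choose consecutive levels $S,s$ between which only $O(T\log L/L)$ wires become separated in either sense.

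The regions are the parts at level $S$. A part at level $s$ is a unit if it has exactly two epochs and they lie in different $S$-epochs. For every other part, each epoch is a unit. A wire between different units of one region is newly separated or belongs to a singleton. Singletons contribute $O(T/s)$ wires, which proves (d).

*Bundles.* Treat the start and end as extra epochs. Among the wires not internal to a region, $O(T/S)$ are unfolded cells. Group the others by list, source $S$-epoch and target $S$-epoch. By the stack discipline, each group is contiguous in its list between those epochs.

For a fixed list, the groups are noncrossing edges on its epochs, so there are at most twice as many groups as epochs. Each epoch uses $O(1)$ shared lists, giving $O(T/S)$ groups in total. The bundles are the groups with at least $2\varepsilon S$ wires. This proves (a) and (c).

A unit has at most one epoch within any $S$-epoch, which gives the contiguity in (b). In one epoch, the older cells that it pops from a list form an interval of at most $s$ cells. This interval meets at most two bundles. Pushes are symmetric, so (b) follows. ∎

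**Proof of Lemma 3.** Fix $\theta$. We follow the thresholded ideal run with a faulty 0-1 run. A `cswap` never increases the Hamming distance between the two states. We show that each overwriting adds $O(1)$, so that the distance remains $O(T/S)<R/2$.

Suppose $x$ is overwritten by $y$, and let $\tilde x$ be the corresponding word in the faulty run.

*Case $\tilde x$ has at least $2r$ runs.* It contains every word of length $r$ as a subsequence. Changing the first $2r+1$ letters and the last letter of $y^\theta$ gives a word similar to $\tilde x$.

*Case $\tilde x$ has fewer runs.* The first covering condition must hold. Write $y^\theta=a_1^{n_1}\cdots a_k^{n_k}$ in runs. Then $\tilde x$ splits into $k$ factors, the $i$-th containing more than $R/2$ copies of $a_i$, and hence $r$ consecutive copies. These lie in $k$ distinct runs, so $k<2r$.

Changing a run's length between values of at least $r$ preserves the short subsequences and the end letters. Shorten all runs to at most $r$. Then give the $k$ chosen runs lengths $\max(r,n_i)$, adjusting the longest to restore the total length. The result is similar to $\tilde x$ and differs from $y^\theta$ in $O(1)$ positions.

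By Lemma 1 the faulty output is sorted. The thresholded ideal output therefore has no subsequence $1^R0^R$. ∎

## B Conservation of Credit

### B.1 Overwriting a Bundle

Before the run we fix a number $\tau_P\in[0,1]$ for each unit $P$.

To overwrite a bundle with content $x$, take a plan of maximum credit. We may assume that $J$ is a longest free interval of its walk and that every token is longer than $J$. Enforcing these conditions does not reduce credit.

1. Lay out a *segment* of $m$ cells for each token, in walk order. Insert a *free segment* of $|x|-mt$ cells at a point where the walk lies in $J$. Delete the token, if any, whose crossing that point interrupts.
2. Delete further token segments or free cells until between $\varepsilon S$ and $\varepsilon S+m$ cells are gone. Choose an *offset* $o$ uniformly from $\{1,\dots,\varepsilon S\}$. Restore the length with $o$ copies of the walk's first value in front and copies of its last value behind.
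3. For each remaining token choose a *split* $c\in\{1,\dots,m\}$. Its first $c$ cells receive the endpoint where its crossing starts. The rest receive the other endpoint.
4. If $J=[a,b]$, a free cell entering unit $P$ receives $\lfloor a+\tau_P|J|\rfloor$.

The result is covered by $x$. For $a\le\theta<b$, the crossings of $J$ give the second covering condition. For other $\theta$, all free cells have the bit of the chosen point of the walk, and the first condition holds.

Divide the remaining tokens into consecutive *groups* of $g=\varepsilon^{-7}$, the last possibly smaller. For a token interval $I$, let $I^+$ be $I$ extended by $|I|/\varepsilon$ on each side. A group's *hull* is the smallest interval containing all its $I^+$. A token's hull is that of its group.

**Lemma 5. [Sparsity]** *In one bundle, each interval belongs to fewer than $2r$ tokens, and each real number lies in $O(L/\varepsilon)$ hulls.*

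*Proof.* An interval with $2r$ tokens would be free and longer than $J$. Since the intervals are dyadic, a point $v$ therefore lies in $I^+$ for only $O(L/\varepsilon)$ tokens.

Any other group whose hull contains $v$ has one $I^+$ to the left of $v$ and one to the right. Suppose there are $2r$ such groups. Pick a left token from each, and let $I=[a,b]$ be the one with largest $b$. All these groups cross $[b,b+|I|]$. That interval is free and longer than $J$, a contradiction. ∎

### B.2 Units

**Labels.** Give each wire entering a region a *label*, consisting of a value and a weight:

- a token cell has its letter as value and $|I|$ as weight;
- a free cell has value $a+\tau_P|J|$ and weight $|J|$;
- any other wire has its letter as value and weight $0$.

Propagate labels through the region, letting `cswap` order them lexicographically. The labels are permuted, and the floor of a value is always the letter on the wire.

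A *stream* of unit $P$ is a segment from which at least $\varepsilon s$ wires enter $P$. There are $O(1)$ streams. The other wires entering $P$ are *strays*, and we write $d_P$ for their number. Lemma 2 and the padding bound in step 2 give
$$\sum_P d_P=O(M+\varepsilon T).\tag{2}$$

Call $P$ *clear* if three conditions hold:

- its streams come from different bundles;
- its token streams have pairwise disjoint hulls;
- none of these hulls contains an endpoint of one of its free streams.

**Lemma 6. [Misalignment]** *The expected number $U$ of steps in unclear units is $O(\varepsilon T)$, provided each offset is drawn afresh after its plan.*

*Proof.* At most $N+2$ units read across segment boundaries of a given bundle. They have at most $\varepsilon S$ steps.

Now take bundles $B,B'$ entering one region, with $B'$ overwritten later. A group supplies streams to at most $gm/(\varepsilon s)$ units, which have at most $gm/\varepsilon$ steps. By Lemma 5, the free endpoints of either bundle lie in $O(L/\varepsilon)$ hulls of the other.

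Of two intersecting intervals, one contains the other's left endpoint. Hence $O(LN/(\varepsilon g))$ pairs of groups have intersecting hulls. Over the offset of $B'$, a fixed unit reads a fixed group of $B'$ with probability $O(g/(\varepsilon N))$.

The pair of bundles thus contributes $O(Lgm/\varepsilon^3)=O(\varepsilon^2S)$ steps in expectation. Each bundle belongs to at most $1/\varepsilon$ pairs. ∎

**Spans.** Let $P$ be clear. For $\tau\in[0,1]$, imagine giving each stream with interval $[a,b]$ the label $(a+\tau(b-a),\,b-a)$, and each stray the label $(-\infty,0)$. Let $(y_j(\tau),w_j(\tau))$ be the resulting label of a wire $j$ leaving $P$.

The $d_P$ wires with value $-\infty$ do not depend on $\tau$. Put $\ell_j=0$ for them. For any other wire, $y_j$ is continuous and piecewise linear with right derivative $w_j$. Its *span* is $[y_j(0),y_j(1)]$, of length $\ell_j$. In both cases,
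$$\ell_j=\int_0^1w_j(\tau)\,d\tau.\tag{3}$$

A token stream is *obstructed* in $P$ if its interval contains the actual value of a free stream of $P$. Let $z_j$ be the label of $j$ when the streams have their actual labels and the strays have $(-\infty,0)$.

**Lemma 7. [Strays]** *For a constant $C$, all but $Cd_P$ wires leaving a clear unit $P$ have actual label $z_j$. If no stream is obstructed, then $z_j$ has weight $w_j(\tau_P)$. Its value is then $y_j(\tau_P)$ or an endpoint of the token stream containing that number.*

*Proof.* The $z_j$ take $O(1)$ different labels. For each such label $v$, restoring the strays enlarges the set of outputs above $v$ by at most $d_P$. This proves the first claim.

For the others, send both labels of every token stream to its imagined label at $\tau_P$. Without obstruction, this map is monotone on the labels present. It therefore commutes with `cswap`. ∎

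**Classes.** A *block* consists of the wires leaving one unit into one bundle. Put $R'=(Q+1)R$ and $e_P=Cd_P+2R'$. A letter is *frequent* in a block if it occurs there at least $R'$ times.

A *class* consists of the wires with a given span in a block of a clear unit. Each unit has $O(1)$ classes. A class is *pure* if its span is the interval of a token stream of that unit, and *wide* otherwise. It is *big* if it has at least $e_P$ wires.

Consider an unobstructed token stream with interval $[a,b]$. On its pure classes, $z_j$ has value $a$ or $b$, because no other input value lies in $[a,b]$. Advance the split through the token's cells that enter $P$. By monotonicity and conservation of values, each advance changes exactly one $z_j$. Each wire of these pure classes changes exactly once.

Call such a wire *productive* unless it is among the first $e_P$ or last $e_P$ of its class to change. A token is *delivered* to bundle $B$ if its split is one at which a productive wire of $B$ changes. By Lemma 7, both $a$ and $b$ are then frequent in that wire's block.

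### B.3 Choices

A bundle's *layout* records the positions and intervals of its segments. There are $n^{O(N)}$ possibilities for all the layouts entering one region. The layouts determine its clear units, spans and classes.

For an integer $W\in[0,Q]$, put $\rho=\lfloor W/N^3\rfloor$ and
$$\psi_W(w)=\ln\bigl(1+\varepsilon\rho+\min(w,W)\bigr).$$
This function is concave. It varies by at most $\Delta=\ln(1+N^3/\varepsilon)=O(\log L)$, and
$$\psi_W(w)\le\varphi(\max(w,\rho))+\varepsilon,\qquad \psi_W(w)\le\varphi(\rho)+\Delta.\tag{4}$$

Later inputs of a region may depend on its earlier outputs. We therefore make choices that work for all possible later inputs.

**Lemma 8. [Parameters]** *The $\tau_P$ can be fixed so that the following hold for every region, all entering layouts, every outgoing bundle $B$, and all integers $v,W\in[0,Q]$.*

1. *Summing over the wires $j$ of $B$ that leave clear units $P$, we have $\sum\psi_W(w_j(\tau_P))\le\sum\psi_W(\ell_j)+O(\varepsilon S)$.*
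2. *The clear units with an obstructed stream have $O(\varepsilon S)$ steps.*
3. *If $W\ge1$, only $O(\varepsilon^2S)$ entering free cells have weight at least $W$ and value in $[v,v+2\varepsilon^2W]$.*
4. *If an interval is the span of big wide classes in at least $N^2$ blocks of $B$, then $2r+1$ of these blocks, in order, have $\tau_P=0,1,0,\dots,0$.*

*Proof.* Choose the $\tau_P$ independently. Each equals $0$ with probability $\varepsilon^2$, equals $1$ with probability $\varepsilon^2$, and is otherwise uniform.

Item 1 holds in expectation by (3) and Jensen's inequality. The two atoms add $O(\varepsilon^2L)$ per wire. For item 2, a free interval that meets a token interval $I$ in a clear unit contains $I^+$, so obstruction has probability $O(\varepsilon)$. In item 3, each cell counts with probability at most $4\varepsilon^2$.

Each of these sums has one independent term per unit, bounded by $O(L)$ times the unit's size. By Hoeffding's inequality, a deviation of $\varepsilon^2S$ has probability $\exp(-\Omega(\varepsilon^4K/L^2))$.

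For item 4, divide the blocks into $2r+1$ consecutive batches of nearly equal size. Some batch lacks its required value with probability $\exp(-\Omega(\varepsilon^2N^2))$.

Both failure probabilities survive a union bound over $\exp(O(NL))$ cases. ∎

**Lemma 9. [Splits]** *The splits of each bundle can be chosen when it is overwritten so that the following holds. If an outgoing bundle $B$ has $p_w$ productive wires of span length $w$, then at least $p_w/m-\varepsilon^2N$ tokens of length $w$ are delivered to $B$.*

*Proof.* A bundle's *outline* records its segment positions, its free interval and the hulls of its groups. The positions are described by $O(1)$ integers. There are thus $n^{O(N/g+1/\varepsilon)}=\exp(O(L\varepsilon^{-7}))$ possibilities for all the outlines entering a region.

Fix the $\tau_P$ and the layout of the bundle being overwritten. The other outlines then determine which of its splits deliver to $B$. Indeed, they determine the streams, the strays, clearness, and obstruction of this bundle's tokens. They also determine on which side of such a token the other streams' endpoints and values lie. Nothing else affects the token's pure classes or the order in which their wires change.

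Choose the at most $N$ splits independently and uniformly. For fixed outlines, $B$ and $w$, the expected number of deliveries is this bundle's share of $p_w$, divided by $m$. A shortfall of $\varepsilon^3N$ has probability at most $\exp(-2\varepsilon^{-8})$. By a union bound, some choice works in all cases.

Summing over the at most $1/\varepsilon$ entering bundles proves the claim. ∎

### B.4 Accounting

Fix a bundle $B$ leaving a region. Let $W$ be its $\varepsilon S$-th largest weight, and let $\rho=\lfloor W/N^3\rfloor$.

There is a walk of $B$ that visits every frequent letter of every block, in block order. To construct it, scan a block until an unused frequent letter has appeared $R$ times. Take that letter and restart the counts. Each round consumes at most $R$ copies of any unused frequent letter, so $R'$ copies suffice.

Let $J$ be a longest free interval of this walk, and put $u=\max(|J|,\rho)$.

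Delivered tokens give disjoint crossings of the walk. Those from different blocks use different parts of it, and those from one block have disjoint intervals.

**Lemma 10. [Filling]** *For any $t\le|B|/m$ delivered tokens with intervals $I_1,\dots,I_t$,*
$$\mathrm{cr}(B)\ge m\sum_i\varphi(|I_i|)+(|B|-mt)\varphi(u)-O(mL).$$

*Proof.* This is immediate if $u=|J|$. Otherwise $\rho\ge1$, so $W\ge N^3$.

We claim that the walk has range greater than $\varepsilon^2W$. At least $\varepsilon S$ wires of $B$ have weight at least $W$. Only $O(KQR')=o(\varepsilon S)$ wires carry letters that are not frequent in their block. If the claim failed, at least $\varepsilon S/2$ of the former would have values in one interval $[v,v+2\varepsilon^2W]$.

Their labels entered the region on free cells or token cells. Lemma 8(3) allows $O(\varepsilon^2S)$ free cells. The interval meets at most two dyadic intervals of each length at least $W$, so Lemma 5 allows $O(Lm/\varepsilon)$ token cells. Both bounds are $o(\varepsilon S)$, which proves the claim.

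The $t\le N$ crossings cut the walk into at most $2N+1$ subwalks. One has range at least $\varepsilon^2W/(2N+1)\ge2(N+1)\rho$. It contains $N$ disjoint crossings of dyadic intervals with length in $[\rho,2\rho)$. Fill the plan with these, giving up one delivered token if that subwalk was its crossing. The lost token and rounding cost $O(mL)$. ∎

Call a span *common* if it satisfies the hypothesis of Lemma 8(4). The region has $O(N^2)$ possible spans. Big wide classes with uncommon spans therefore contain only $O(N^4s)=O(\varepsilon S)$ wires of $B$.

**Lemma 11. [Wide Classes]** *A common span of length $\ell$ satisfies $(1-2\varepsilon)\ell\le|J|$.*

*Proof.* Let the span be $[a,b]$, with $\ell>0$. Consider a block in which it has a big wide class and $\tau_P=0$. No stream is obstructed there.

Suppose $a$ is the left endpoint of a token stream with interval $I$. Since the class is wide, $b$ is an endpoint of a different stream. It lies outside $I^+$, so $|I|\le\varepsilon\ell$.

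Whether or not $a$ is such an endpoint, Lemma 7 now shows that the $z_j$ of this class take at most two values, both at most $a+\lfloor\varepsilon\ell\rfloor$. One of them is frequent, because the class is big.

Symmetrically, a block with $\tau_P=1$ has a frequent letter of at least $b-\lfloor\varepsilon\ell\rfloor$. By Lemma 8(4), the walk has $2r$ disjoint crossings of the interval between these two bounds. ∎

**Proof of Lemma 4.** Make the choices of Lemmas 8 and 9. By Lemma 6, some outcome of the offsets has $U=O(\varepsilon T)$. Fix that outcome, and write $E=M\log L+\varepsilon TL$. By (2) and $R'\le\varepsilon s$, we have $\Delta\sum_Pe_P=O(E)$.

For a bundle $B$ leaving a region, let $\Psi(B)=\sum\psi_W(\ell_j)$, summed over its wires from clear units.

*From inputs to spans.* By B.1, the sum of $\varphi(\text{weight})$ over an overwritten bundle is at least its credit minus $O(\varepsilon SL)$. Regions permute labels, and only $O(\varepsilon T)$ labels leave outside bundles.

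In an outgoing bundle, fewer than $\varepsilon S$ weights exceed $W$, and all others satisfy $\varphi\le\psi_W$. Next replace each weight by $w_j(\tau_P)$. By Lemma 7, this costs at most $Cd_P\Delta$ in a clear unit without obstruction. Other units cost $O(L)$ per step, and they have $O(\varepsilon T)$ steps in total. Applying Lemma 8(1) gives
$$\sum_{B\text{ entering a region}}\mathrm{cr}(B)\le\sum_{B\text{ leaving a region}}\Psi(B)+O(E).\tag{5}$$

*From spans to outputs.* Fix an outgoing bundle $B$. For every dyadic length $w>u$, keep as many delivered tokens as possible, up to $\lfloor p_w/m\rfloor$. Apply Lemmas 9 and 10. Up to a total error of $O(\varepsilon SL)$, the credit of $B$ is at least $\varphi(\max(\ell_j,u))$ for each productive wire plus $\varphi(u)$ for each other wire. We compare these amounts with $\psi_W(\ell_j)$.

*Case $j$ is productive.* The loss is at most $\varepsilon$, by (4).

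*Case $j$ is in a big wide class with a common span.* The loss is $O(\varepsilon)$, by Lemma 11 and (4).

*Remaining wires from clear units.* The loss is at most $\Delta$ each, by (4). A unit without obstruction contributes $O(e_P)$ wires that have value $-\infty$, lie in small wide classes, or are pure but not productive. Units with obstruction and uncommon spans contribute $O(\varepsilon T)$ wires overall.

Summing over bundles gives
$$\sum_{B\text{ leaving a region}}\Psi(B)\le\sum_{B\text{ leaving a region}}\mathrm{cr}(B)+O(E).\tag{6}$$
Combine (5) and (6). Every bundle between two regions occurs on both sides and cancels, leaving the inequality of Lemma 4. ∎
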